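# Recovering a Full-State Policy from Censored Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Demonstrations often record only part of the state on which the demonstrator acted. Rengarajan et al. (2022) use such censored data to guide reinforcement learning, through a discriminator that sees one censored state-action pair at a time. We ask whether the demonstrator's dependence on the missing coordinates is really lost. We give a condition on the dynamics under which **every** stationary policy can be recovered from its censored trajectories by an explicit algorithm. We then determine the cost of recovery in random MDPs with $N$ states, $q$ visible values and about $d$ successors per state-action pair. When $q$ is at least polylogarithmic in $N$, the action set is small, and $q^2\le d\le N/10$, windows of $\Theta(\log N/\log q)$ consecutive steps are necessary and sufficient. The number of logged steps required is $N^{\Theta(\log d/\log q)}$. Thus recovery takes polynomially many samples exactly when the visible bits are at least a constant fraction of the entropy of one transition, even if the hidden bits are exponentially more numerous.

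## 1 Introduction

A controller may read many sensors while its log stores only a few. A learner that later works on the same system, with all the sensors available, would like to know what the controller did with the unrecorded ones. This situation arises in the incomplete observation experiments for the LOGO algorithm (Rengarajan et al., 2022), where coordinates are deleted from the trajectories of a full-state behavior policy. LOGO then takes its guidance from the distribution of single censored state-action pairs.

The trajectories contain more than this distribution. The hidden coordinates affect what happens next, so later observations carry information about the state in which an action was chosen. Extracting it is difficult for two reasons. A single later observation has too few values to describe the hidden state, so many steps must be combined. The actions taken during those steps depend on the hidden state through the very policy that we want to learn. Does the censored log nevertheless determine the policy? If so, how many consecutive steps must be examined, and how much data is needed?

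Our approach runs the dynamics backward along the log, using a right inverse of each transition matrix. After averaging, the inverse cancels the transition, and the unknown policy at that step cancels because its probabilities sum to one. An expansion property of the dynamics makes the remaining error shrink at every step. We never try to reconstruct the hidden state of an individual trajectory.

We obtain four results. (i) Under a condition on the dynamics alone, two stationary policies with nearly the same censored windows are close at every state. (ii) Under the same condition, an explicit algorithm recovers the policy, in polynomial time after one pass over the data. (iii) In every MDP, short windows confuse two policies that take opposite actions on half of the states. This applies to the single pairs used by LOGO as soon as two bits are hidden. (iv) Random MDPs satisfy our condition, and for them the window length and the exponent of the sample complexity are both tight up to constant factors. The guarantees hold simultaneously for all stationary policies, including deterministic ones and those trained on the MDP itself.

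### 1.1 Related Work

**Learning from incomplete demonstrations:** The closest problem formulation is that of Tennenholtz et al. (2022), where a context is missing from the expert data but visible online. They study the set of policies that share the expert's one-step marginal. In our setting the hidden coordinates evolve, and we show that longer windows reduce the corresponding set to a single policy. In causal imitation learning (Zhang et al., 2020), the hidden variables are also unavailable to the learner. Song et al. (2024) remove the actions from the data but keep the entire state.

**Proxies and revealing conditions:** Identification through proxies (Miao et al., 2018; Tennenholtz et al., 2020) uses rank conditions that require a proxy with at least as many values as the hidden variable. Multi-step revealing conditions (Liu et al., 2022) relax this by testing the system with action sequences chosen independently of the hidden state. A log of a full-state policy does not supply such tests.

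**Hidden Markov models:** A censored log is the output of a hidden Markov model with more states than symbols. Generic models of this kind are identifiable (Allman et al., 2009), and logarithmic windows suffice (Huang et al., 2016). These results exclude exceptional parameters and so do not cover every policy. Polynomial guarantees are known for sparse transitions with random or smoothed emissions (Sharan et al., 2017; Bhaskara et al., 2019).

Sharan et al. (2017) is the closest quantitative work. Their algorithm needs a branching factor smaller than the alphabet, and they prove a superpolynomial lower bound for random graphs of large degree. Our lower bound shares their idea that short windows have too few statistics while long-range correlations are weak. Those works also learn the transitions, whereas our learner has the controlled dynamics. In return, we allow an arbitrary policy, which influences both emissions and transitions, and branching factors far above the alphabet size. To our knowledge, neither a guarantee for all policies nor a matching exponent was known in this regime.

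## 2 Preliminaries and Problem Setting

### 2.1 Preliminaries

We consider a finite MDP with state space $\mathcal S=\mathcal O\times\mathcal Z$, action space $\mathcal A$, transition kernel $P$, discount factor $\gamma$ and uniform initial distribution. In a state $s=(o,z)$, the component $o$ is visible and $z$ is hidden. Let $q=|\mathcal O|$, $m=|\mathcal Z|$, $N=qm$ and $A=|\mathcal A|$, with $2\le A\le q$. All policies are stationary, and $\pi(s,a)$ is the probability of action $a$ in state $s$. The discounted return for a reward $R$ is $J_R(\pi)$. We write $D_{\rm TV}$ for total variation distance and $D^{\max}_{\rm TV}(\pi,\pi')=\max_sD_{\rm TV}(\pi(s,\cdot),\pi'(s,\cdot))$.

**Definitions and Notations:** A *letter* is a pair $\ell=(o,a)$, and $o_i$ denotes the visible component of $\ell_i$. Define the $m\times m$ matrices
$$P_{\ell,o'}(z,z')=P\big((o',z')\mid(o,z),a\big),\qquad X_\ell=\operatorname{diag}\big(\pi((o,z),a)\big)_{z\in\mathcal Z}.$$
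Note that $\sum_aX_{(o,a)}=I$. The probability that a censored trajectory begins with the word $w=\ell_1\cdots\ell_j$ is
$$p_\pi(w)=N^{-1}\mathbf 1^\top X_{\ell_1}P_{\ell_1,o_2}X_{\ell_2}\cdots P_{\ell_{j-1},o_j}X_{\ell_j}\mathbf 1. \tag{1}$$
We write $p^j_\pi$ for this distribution on words of length $j$.

A *block matrix* will mean an $N\times N$ block-diagonal matrix $M$ with one $m\times m$ block $M_o$ for each $o$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. A vector in $\mathbb R^m$ is *$t$-spread* if at least $m/(2A)$ of its entries have absolute value at least $t$.

### 2.2 Problem Setting

The learner knows $P$; Remark 3 explains how online interaction can replace this knowledge. It receives $n$ independent censored trajectories of an unknown behavior policy $\pi_{\rm b}$, without rewards, and must estimate $\pi_{\rm b}$ at every full state.

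For a scale $d\ge q$, let
$$G_{\ell,o'}=\sqrt d\,\big(P_{\ell,o'}-N^{-1}\mathbf 1\mathbf 1^\top\big),$$
and let $G_\ell$ be the $m\times N$ matrix formed by placing these blocks side by side.

**Assumption 1.** There are $\alpha\in(0,1]$, $\lambda>0$ and $\theta\in[q^{-1},q^{-1/2}]$ with $34A^{5/2}\lambda/(q\theta^2)\le q^{-\alpha}$ such that the following hold.

(a) $\frac12I\preceq G_\ell G_\ell^\top\preceq2I$ for every letter $\ell$.

(b) $\sum_\ell\|G_\ell WG_\ell^\top\|_F^2\le\lambda^2\|W\|_F^2$ for every block matrix $W$ with $\operatorname{tr}W=0$.

(c) For every $o'$ and every $1$-spread $g$, at least $3N/4$ states $(o,z)$ satisfy $\min_a|(G_{(o,a),o'}\,g)_z|\ge\theta$.

Part (a) says that one transition attenuates a signal about the hidden state by about $\sqrt d$. Part (b) says that the signal is scattered evenly over the directions of the state space. It is a block version of the quantum expander property (Hastings, 2007). Part (c) prevents a policy from erasing the signal through its choice of actions. None of the three involves a policy.

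Our main example is a variant of the usual random MDP benchmark (Archibald et al., 1995). In a *random MDP with branching $d$*, each $s'$ is a successor of each $(s,a)$ independently with probability $d/N$. The next state is uniform over the successors, or over $\mathcal S$ if there are none.

**Proposition 1.** *There is an absolute constant $C_0$ such that, if*
$$q\ge(A\log N)^{C_0}\qquad\text{and}\qquad q^2\le d\le N/10, \tag{2}$$
*then a random MDP with branching $d$ satisfies Assumption 1 with $\alpha=1/4$, with probability at least $1-1/N$.*

## 3 Algorithm and Performance Guarantee

### 3.1 Algorithm

We call the algorithm Backward Inversion of Dynamics (BID). Given an accuracy $\varepsilon\in(0,1]$, set
$$k_0=\Big\lceil\frac{3\log N}{\alpha\log q}\Big\rceil,\qquad \tau_0=\frac{q^{-3k_0-1}}{2N},\qquad L=h+k_0+2,\qquad \eta=m\,2^{k_0/2}(2\lambda)^{h+1},$$
where $h\ge0$ is the smallest integer for which $8AL\eta\le\varepsilon\tau_0$. BID reads the first $L$ letters of each trajectory.

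**Step 1: Centering:** Define
$$c_\pi(w)=\sum_{w=w_1\cdots w_j}(-1)^{j-1}p_\pi(w_1)\cdots p_\pi(w_j), \tag{3}$$
where the sum is over all ways to cut $w$ into nonempty consecutive pieces. This is the Boolean cumulant transform (Speicher & Woroudi, 1997). Expanding the product shows that $c_\pi(w)$ equals (1) with every $P_{\ell,o'}$ replaced by $G_{\ell,o'}/\sqrt d$. For a word ending in an observation without an action, we define $c_\pi$ by summing over that action. BID computes $\hat c$ by substituting empirical frequencies into (3).

**Step 2: Backward Inversion:** Let $G_\ell^+=G_\ell^\top(G_\ell G_\ell^\top)^{-1}$, with $m\times m$ blocks $G^+_{o',\ell}$. A *tail of depth $k$* is a string $v$ of $k$ letters followed by one observation, and $o(v)$ is its first visible value. For a tail $v$ of depth $k\le k_0$, an index $z\in\mathcal Z$ and a letter $\ell_0$, define the row vector
$$y^{v,z}_{\pi,\ell_0}=Nd^{(h+k+1)/2}\sum_{\ell_1,\dots,\ell_h}c_\pi(\ell_0\ell_1\cdots\ell_hv)\;e_z^\top G^+_{o(v),\ell_h}G^+_{o_h,\ell_{h-1}}\cdots G^+_{o_1,\ell_0}. \tag{4}$$
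As $\ell_0$ varies, these vectors form a function $y^{v,z}_\pi$ on $\mathcal S\times\mathcal A$. BID computes its estimate $\hat y^{v,z}$ from $\hat c$.

**Step 3: Normalization:** BID selects the pair $(v,z)$ for which $\hat\tau=N^{-1}\sum_{s,a}\hat y^{v,z}(s,a)$ is largest in absolute value. For each $s$, it returns a probability vector $\hat\pi(s,\cdot)$ nearest in $\ell_1$ to $\hat y^{v,z}(s,\cdot)/\hat\tau$. If $\hat\tau=0$, the output is arbitrary.

### 3.2 Performance Guarantee

Assumption 1 is in force throughout this section. We first show that (4) is almost a scalar multiple of the policy, although the decoding matrices do not depend on the policy.

**Lemma 1.** *For every $(v,z)$ and every policy $\pi$, there is a decomposition $y^{v,z}_\pi=\tau^{v,z}_\pi\,\pi+r^{v,z}_\pi$, with $\tau^{v,z}_\pi\in\mathbb R$, such that for all $\pi,\pi'$,*
$$\|r^{v,z}_\pi\|_\infty\le\eta,\qquad \|r^{v,z}_\pi-r^{v,z}_{\pi'}\|_\infty\le2L\eta\,D^{\max}_{\rm TV}(\pi,\pi').$$

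The scalar might vanish for a particular tail. The next result shows that no policy makes it small for all tails.

**Lemma 2.** *For every policy $\pi$, there are a tail $v$ of depth at most $k_0$ and an index $z$ with $|\tau^{v,z}_\pi|\ge\tau_0$.*

Together, the two lemmas give our recovery guarantee.

**Theorem 1.** *Under Assumption 1, there is a constant $C$ depending only on $\alpha$ such that the following hold.*

*(i) For some $L\le C\log N/\log q$, all policies $\pi,\pi'$ satisfy*
$$D^{\max}_{\rm TV}(\pi,\pi')\le N^{C\log d/\log q}\,D_{\rm TV}(p^L_\pi,p^L_{\pi'}).$$

*(ii) BID uses a window $L\le C\log(N/\varepsilon)/\log q$. For every $\pi_{\rm b}$ and $\xi\in(0,1)$, given $n\ge(N/\varepsilon)^{C\log d/\log q}\log(2/\xi)$ trajectories, it returns $\hat\pi$ with $D^{\max}_{\rm TV}(\hat\pi,\pi_{\rm b})\le\varepsilon$ with probability at least $1-\xi$. It takes $O(nL)+(N/\varepsilon)^C$ arithmetic operations.*

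**Remark 1.** Coupling the two policies gives $|J_R(\hat\pi)-J_R(\pi_{\rm b})|\le2\varepsilon\|R\|_\infty/(1-\gamma)^2$ for every reward, including rewards that depend on the hidden coordinates. Also, part (i) shows that a minimum-distance estimator needs only $N^{O(\log d/\log q)}/\varepsilon^2$ trajectories, with a window independent of $\varepsilon$.

**Remark 2.** Discriminators are usually analyzed with discounted visitation distributions. Let $\bar p^{\,j}_\pi$ be the law of $j$ consecutive letters starting at a time $t$ drawn with probability $(1-\gamma)\gamma^t$. Under $\bar p^{\,L+1}_\pi$, the law of the first $L$ letters minus $\gamma$ times the law of the last $L$ letters equals $(1-\gamma)p^L_\pi$. Hence part (i) also holds for $\bar p^{\,L+1}$, with an extra factor $2/(1-\gamma)$. In particular, the only stationary policy that fools an unrestricted discriminator on these windows is $\pi_{\rm b}$.

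**Remark 3.** BID uses $P$ only through the matrices $G^+_\ell$. Perturbing them by at most $\delta'\le1/2$ in operator norm changes each entry of $\hat y^{v,z}$ by at most $NL(16d)^{L/2}\delta'$. Indeed, each product in (4) has at most $L$ factors of norm at most $2$, and $\hat c$ has $\ell_1$ norm at most $2^L$ at each length. By Assumption 1(a), this accuracy is reached with $\operatorname{poly}(N,d)/\delta'^2$ full-state rollouts of one uniformly random action. So $(N/\varepsilon)^{O(\log d/\log q)}$ online samples can replace knowledge of $P$.

## 4 Lower Bounds

We begin with the window length. The following result needs no assumption on the dynamics.

**Proposition 2.** *For every MDP and every $k\ge1$ with $(2q)^k\le N$, there are policies $\pi^+,\pi^-$ with $p^k_{\pi^+}=p^k_{\pi^-}$ that choose different deterministic actions on at least $N-(2q)^k$ states. The same statement holds with $\bar p^{\,k}$ in place of $p^k$.*

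**Remark 4.** Take $k=1$. Two demonstrators can disagree on a fraction $1-2/m$ of the states and still present the same distribution to LOGO's censored discriminator. Their returns can differ too. A unit reward for the action of $\pi^+$ on these states gives $J_R(\pi^+)\ge1-2/m$ and $J_R(\pi^-)=0$.

Policies that agree on short windows are also hard to distinguish from entire trajectories.

**Proposition 3.** *Suppose that Assumption 1(a) holds with $d\ge16q$, and that $k=\lfloor\log(N/2)/\log(2q)\rfloor\ge1$. There are two policies that choose different deterministic actions on at least half of the states, for which the laws of $n$ censored trajectories of any length $T$ are within total variation distance $3nT(4q/d)^{k/2}$.*

We can now state the cost of censoring. Let $L^\star$ be the least $L$ for which $\pi\mapsto p^L_\pi$ is injective. Let $n^\star$ be the least total number of logged steps $nT$ with which some estimator attains $D^{\max}_{\rm TV}(\hat\pi,\pi_{\rm b})\le1/10$ with probability at least $2/3$, for every $\pi_{\rm b}$.

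**Theorem 2.** *Under (2), a random MDP with branching $d$ satisfies, with probability at least $1-1/N$,*
$$L^\star=\Theta\Big(\frac{\log N}{\log q}\Big),\qquad n^\star=N^{\Theta(\log d/\log q)}.$$
*The implied constants are absolute. The same bounds hold if the error is averaged uniformly over states.*

**Remark 5.** Fix $A$ and let $q$ be polylogarithmic in $N$, so that only $O(\log\log N)$ bits of the state are recorded. Every policy can still be recovered from polynomially many samples if $d$ is polylogarithmic. If $d=\sqrt N$, every policy remains identifiable, but the cost is $N^{\Theta(\log N/\log\log N)}$.

## 5 Conclusion

Under sufficiently expanding dynamics, censored trajectories determine the demonstrator's full-state policy. In random MDPs, the necessary window is of the order of the ratio of state bits to visible bits. The sample complexity exponent is of the order of the ratio of transition entropy to visible bits. Our results concern finite MDPs, uniform initial states and stationary demonstrators. The constants in the upper and lower exponents do not match, and we do not claim that continuous control benchmarks satisfy Assumption 1.

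## A Useful Technical Results

We use the following standard results. The symbol $\lesssim$ hides absolute constants.

**Lemma 3** (Matrix Bernstein; Tropp, 2012). *Let $Y_i$ be independent centered $D_1\times D_2$ matrices with $\|Y_i\|\le b$. Let $V=\max\{\|\sum_i\mathbb EY_iY_i^\top\|,\|\sum_i\mathbb EY_i^\top Y_i\|\}$. Then*
$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|\ge t\Big)\le(D_1+D_2)\exp\Big(-\frac{t^2}{2V+2bt/3}\Big).$$

In particular, if $D_1,D_2\le N^2$, the sum has norm $\lesssim\sqrt{V\log N}+b\log N$ with probability at least $1-N^{-20}$.

**Lemma 4** (Rogozin, 1961). *Let $\mathcal Q(Y,t)=\sup_x\mathbb P(x\le Y\le x+t)$. For independent real random variables $Y_i$ and $t\ge t_0>0$,*
$$\mathcal Q\Big(\sum_iY_i,t\Big)\lesssim\frac t{t_0}\Big(\sum_i\big(1-\mathcal Q(Y_i,t_0)\big)\Big)^{-1/2}.$$

**Lemma 5** (VC inequality; Vershynin, 2018, Section 8.3, with bounded differences). *For $N$ i.i.d. samples and a class of sets of VC dimension $D$, with probability at least $1-\xi$, every empirical frequency is within $O\big(\sqrt{(D+\log(1/\xi))/N}\big)$ of its probability.*

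**Lemma 6** (Borsuk–Ulam). *Every continuous odd map from the unit sphere of a norm on $\mathbb R^{K+1}$ to $\mathbb R^K$ has a zero.*

## B Proof of Proposition 1

Let $Y$ be the $NA\times N$ matrix of successor indicators, and let $\deg(s,a)$ be its row sums. Put
$$H=d^{-1/2}\big(Y-\tfrac dN\mathbf 1\mathbf 1^\top\big),\qquad u=\mathbf 1/\sqrt N,\qquad Q=I-uu^\top.$$
The entries of $H$ are independent and centered, are bounded by $d^{-1/2}$, and have variance $\sigma^2=(1-d/N)/N$. Define $H_\ell$ and $H_{\ell,o}$ in the same way as $G_\ell$ and $G_{\ell,o}$. When all degrees are positive,
$$G_\ell=\Lambda_\ell H_\ell Q,$$
where $\Lambda_\ell$ is diagonal with entries $d/\deg(s,a)$.

By Lemma 3 and (2), each of the following bounds fails with probability at most $N^{-20}$:
$$|\deg(s,a)-d|\lesssim\sqrt{d\log N},\qquad \|H\|\lesssim\sqrt{A\log N},\qquad \|H_{\ell,o}\|\le b:=C_1\sqrt{\log N/q}.$$
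Here $C_1$ is an absolute constant. The degree bounds imply $\|\Lambda_\ell-I\|\le1/100$ for $C_0$ large, and also $|H_\ell u|^2\lesssim\log N/q$.

For (a) and (b), we condition on all the events $\|H_{\ell,o}\|\le b$. The blocks remain independent. Since $\|H_{\ell,o}\|\le N$ always, conditioning changes the means of $H_{\ell,o}H_{\ell,o}^\top$ and $H_{\ell,o}\otimes H_{\ell,o}$ by at most $2N^{-18}$ in norm. There are at most $N^2$ blocks, so these changes are absorbed in the bounds below.

**Part (a).** The matrix $H_\ell H_\ell^\top$ is a sum of $q$ independent terms of norm at most $b^2$. Its unconditional mean is $(1-d/N)I$. By Lemma 3, its deviation from this matrix is
$$\lesssim b^2\sqrt{q\log N}\lesssim(\log N)^{3/2}/\sqrt q.$$
Now $G_\ell G_\ell^\top=\Lambda_\ell(H_\ell H_\ell^\top-H_\ell uu^\top H_\ell^\top)\Lambda_\ell$ and $d\le N/10$. This gives (a) for $C_0$ large.

**Part (b).** We apply matrix concentration to tensor squares, as in work on random quantum expanders (Lancien & Youssef, 2023). Consider the linear map $\mathcal K:W\mapsto(H_\ell WH_\ell^\top)_\ell$ on block matrices. Its matrix is a $qA\times q$ array of the independent blocks $H_{\ell,o}\otimes H_{\ell,o}$. Its unconditional mean sends $W$ to $(\sigma^2\operatorname{tr}(W)I)_\ell$, which vanishes when $\operatorname{tr}W=0$.

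The centered blocks have norm at most $2b^2$, and the variance parameter in Lemma 3 is at most $4qAb^4$. Hence $\mathcal K$ has norm $\lesssim(\log N)^{3/2}\sqrt{A/q}$ on traceless block matrices. To account for $Q$, write
$$H_\ell QWQH_\ell^\top-H_\ell WH_\ell^\top=-(H_\ell u)(H_\ell QW^\top u)^\top-(H_\ell Wu)(H_\ell u)^\top.$$
For each term on the right, the sum over $\ell$ of the squared Frobenius norms is at most
$$\max_\ell|H_\ell u|^2\,\|H\|^2\|W\|_F^2\lesssim\frac{A\log^2N}{q}\|W\|_F^2.$$
Since $\|\Lambda_\ell\|\le2$, part (b) holds with $\lambda\lesssim(\log N)^{3/2}\sqrt{A/q}$.

**Part (c).** We return to the unconditioned law. Fix $a$ and $o'$, and define the i.i.d. vectors
$$U_s=\Big(Y\big((s,a),(o',z')\big)-\deg(s,a)/N\Big)_{z'\in\mathcal Z},\qquad s\in\mathcal S.$$
For $s=(o,z)$, we have $(G_{(o,a),o'}g)_z=\sqrt d\,\langle U_s,g\rangle/\deg(s,a)$.

Fix a $1$-spread $g$. Place it on the states with visible value $o'$, extend it by zero to $\mathcal S$, and let $\bar g$ be its mean over $\mathcal S$. Then
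$$\langle U_s,g\rangle=\sum_{s'}Y((s,a),s')\,\big(g(s')-\bar g\big).$$
At least $m/(2A)$ coefficients have absolute value at least $1/2$. If $|\bar g|<1/2$, these are supplied by the large entries of $g$; otherwise they are supplied by the added zeros.

Apply Lemma 4 with $t_0=1/4$, $t=4\theta\sqrt d$ and $\theta=c_1A^{-3/2}q^{-1/2}$. Condition (2) ensures $t\ge t_0$. For a small absolute constant $c_1$,
$$\mathbb P\big(|\langle U_s,g\rangle|<2\theta\sqrt d\big)\le O\big(\theta\sqrt{Aq}\big)\le\frac1{8A}.$$
As $g$ varies, these events are slabs in $\mathbb R^m$, a class of VC dimension $O(m)$. Since $m\ge q\ge\log N$, Lemma 5 bounds their empirical frequencies by $1/(8A)+O(q^{-1/2})\le1/(4A)$, simultaneously for all $1$-spread $g$, with probability at least $1-N^{-20}$. Summing over $a$ and using $\deg(s,a)\le2d$ proves (c).

Finally, for $C_0$ large we have $\theta\in[q^{-1},q^{-1/2}]$ and
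$$34A^{5/2}\lambda/(q\theta^2)=O\big(A^6(\log N)^{3/2}q^{-1/2}\big)\le q^{-1/4}.$$
A union bound over the $O(N^2)$ events used above completes the proof. ∎

## C Proof of the Results in Section 3

Assumption 1 implies $2\lambda\le q^{-\alpha}/17$ and $\|G_\ell\|,\|G_\ell^+\|\le\sqrt2$. For any $m\times m$ matrices $M_a$, applying Cauchy–Schwarz to each row gives
$$\Big\|\sum_aX_{(o,a)}M_a\Big\|_F^2\le\sum_a\|M_a\|_F^2. \tag{5}$$
If $X_{(o,a)}$ is replaced by its difference for two policies at distance $\Delta=D^{\max}_{\rm TV}(\pi,\pi')$, the same bound holds with a factor $2\Delta^2$ on the right.

For tails, define $\beta_o=\mathbf 1$ and $\beta_{\ell v}=X_\ell G_{\ell,o(v)}\beta_v$. For a tail $v$ of depth $k$,
$$c_\pi(v)=N^{-1}d^{-k/2}\,\mathbf 1^\top\beta_v,\qquad |\beta_v|\le2^{k/2}\sqrt m. \tag{6}$$

### C.1 Proof of Lemma 1

For a block matrix $M$, define
$$\Phi_\ell(M)=G_\ell MG_\ell^+=\sum_{o'}G_{\ell,o'}M_{o'}G^+_{o',\ell},\qquad (\Psi_\pi M)_o=\sum_aX_{(o,a)}\Phi_{(o,a)}(M).$$
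Since $G_\ell G_\ell^+=I$ and $\sum_aX_{(o,a)}=I$, every policy satisfies
$$\Phi_\ell(I)=I,\qquad \Psi_\pi I=I. \tag{7}$$
For traceless $W$, inequality (5) and Assumption 1(a),(b) give
$$\|\Psi_\pi W\|_F\le\Big(\sum_\ell\|\Phi_\ell(W)\|_F^2\Big)^{1/2}\le2\lambda\|W\|_F. \tag{8}$$

Let $M^{v,z}$ be the block matrix whose only nonzero block is $\beta_ve_z^\top$, at position $o(v)$. Substitute (6) into (4), and sum over $\ell_h,\dots,\ell_1$ in that order. This gives
$$y^{v,z}_{\pi,\ell}=\mathbf 1^\top X_\ell\,\Phi_\ell(\Psi_\pi^hM^{v,z}).$$
Let $\Pi$ be the orthogonal projection onto traceless block matrices. By (7), $\Pi\Psi_\pi^h=(\Pi\Psi_\pi)^h\Pi$. The required decomposition therefore holds with
$$\tau^{v,z}_\pi=\frac{\operatorname{tr}(\Psi_\pi^hM^{v,z})}N,\qquad r^{v,z}_{\pi,\ell}=\mathbf 1^\top X_\ell\,\Phi_\ell\big((\Pi\Psi_\pi)^h\Pi M^{v,z}\big). \tag{9}$$
By (6) and (8), each entry of the remainder is at most $\sqrt m(2\lambda)^{h+1}|\beta_v|\le\eta$ in absolute value.

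The remainder contains at most $L$ factors that are linear in the policy: $X_\ell$, the $h$ copies of $\Psi_\pi$, and the diagonal matrices inside $\beta_v$. Replace $\pi$ by $\pi'$ in one factor at a time. A difference of diagonal matrices has norm at most $\Delta$. On traceless matrices, $\Psi_\pi-\Psi_{\pi'}$ has norm at most $\sqrt2\Delta\cdot2\lambda$. Each replacement thus changes an entry by at most $2\eta\Delta$. ∎

### C.2 Proof of Lemma 2

Let $\Gamma_k$ be the block matrix whose block $o$ is $\sum_v\beta_v\beta_v^\top$, summed over tails of depth $k$ with $o(v)=o$.

**The trace cannot decay too quickly.** Suppose $\beta_v$ is $t$-spread. By Assumption 1(c), for at least $q/2$ values of $o$, at least $m/2$ indices $z$ satisfy
$$\min_a|(G_{(o,a),o(v)}\beta_v)_z|\ge\theta t.$$
Every state has an action of probability at least $1/A$. For each such $o$, some action $a$ therefore has probability at least $1/A$ at no fewer than $m/(2A)$ of these indices. The vector $\beta_{(o,a)v}$ is then $(\theta t/A)$-spread.

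All $q$ tails of depth zero give $1$-spread vectors. By induction, at least $q(q/2)^k$ tails of depth $k$ give $(\theta/A)^k$-spread vectors. Hence
$$\operatorname{tr}\Gamma_k\ge\frac N{2A}\kappa^k,\qquad \kappa=\frac{q\theta^2}{2A^2}. \tag{10}$$

**Some $\Gamma_k$ has a large trace relative to its norm.** We claim that for some $k<k_0$,
$$\operatorname{tr}\Gamma_k\ge8\lambda\sqrt N\,\|\Gamma_k\|_F. \tag{11}$$
We have
$$(\Gamma_{k+1})_o=\sum_aX_{(o,a)}G_{(o,a)}\Gamma_kG_{(o,a)}^\top X_{(o,a)}.$$
Split $\Gamma_k$ into its traceless part and a multiple of $I$. Then (5) and Assumption 1(a),(b) give
$$\|\Gamma_{k+1}\|_F\le\lambda\|\Gamma_k\|_F+2\sqrt{A/N}\,\operatorname{tr}\Gamma_k.$$
If (11) fails at $k$, the right side is at most $17\sqrt A\lambda\|\Gamma_k\|_F$. Suppose it fails for all $k<k_0$. Since $\|\Gamma_0\|_F=\sqrt{Nm}$, we obtain
$$\frac N{2A}\kappa^{k_0}\le\operatorname{tr}\Gamma_{k_0}\le\sqrt N\|\Gamma_{k_0}\|_F\le N\sqrt m\,(17\sqrt A\lambda)^{k_0}.$$
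Assumption 1 says that $17\sqrt A\lambda/\kappa\le q^{-\alpha}$. Thus $1\le2A\sqrt m\,q^{-\alpha k_0}\le2N^{-2}$, a contradiction.

**A large trace survives inversion.** For any block matrix $M$, (7) and (8) imply
$$|\operatorname{tr}\Psi_\pi^{j+1}M-\operatorname{tr}\Psi_\pi^jM|=|\operatorname{tr}\Psi_\pi\Pi\Psi_\pi^jM|\le\sqrt N(2\lambda)^{j+1}\|M\|_F.$$
Summing over $j$ gives $|\operatorname{tr}\Psi_\pi^hM-\operatorname{tr}M|\le4\lambda\sqrt N\|M\|_F$. For $k$ satisfying (11), it follows that $\operatorname{tr}\Psi_\pi^h\Gamma_k\ge\frac12\operatorname{tr}\Gamma_k$.

Now $\Gamma_k=\sum_{v,z}\beta_v(z)M^{v,z}$, and this sum has $N(qA)^k$ terms. By (9) and Cauchy–Schwarz,
$$\frac{\operatorname{tr}\Gamma_k}{2N}\le\sum_{v,z}\beta_v(z)\tau^{v,z}_\pi\le\sqrt{N(qA)^k\operatorname{tr}\Gamma_k}\;\max_{v,z}|\tau^{v,z}_\pi|.$$
Using (10), $\theta\ge1/q$ and $2\le A\le q$, we conclude that
$$\max_{v,z}|\tau^{v,z}_\pi|\ge\frac1{2N\sqrt{2A}}\Big(\frac{\theta^2}{2A^3}\Big)^{k/2}\ge\frac{q^{-3k-1}}{2N}\ge\tau_0.\qquad∎$$

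### C.3 Proof of Theorem 1

In this proof, implied constants depend only on $\alpha$.

**Parameters.** We have $q^{k_0}\le N^{1+3/\alpha}$, so $1/\tau_0\le N^{O(1)}$. Since $L\le(k_0+2)2^h$ and $2\lambda\le q^{-\alpha}/17$, we also have $8AL\eta/\tau_0\le N^{O(1)}q^{-\alpha h}$. Hence $h$ and $L$ are $O(\log(N/\varepsilon)/\log q)$. Using $A\le q\le d$,
$$(2qA)^L\le(N/\varepsilon)^{O(1)},\qquad B:=NL(8d)^{L/2}\le(N/\varepsilon)^{O(\log d/\log q)}. \tag{12}$$

**Sensitivity.** Consider two distributions on words of length $L$ at total variation distance $\delta$, and compute (3) and (4) from their prefix marginals. For fixed cut positions, the product in (3) is a product of at most $L$ probability distributions. It therefore changes by at most $2L\delta$ in $\ell_1$. There are at most $2^{L-1}$ choices of cuts, so the cumulants of any fixed length change by at most $2^LL\delta$ in $\ell_1$. Each matrix product in (4) has norm at most $2^{L/2}$. Every entry of every $y^{v,z}$ thus changes by at most $B\delta$.

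**Part (i).** Use the parameters for $\varepsilon=1$. Let $\Delta=D^{\max}_{\rm TV}(\pi,\pi')$ and $\delta=D_{\rm TV}(p^L_\pi,p^L_{\pi'})$. Choose $(v,z)$ for $\pi$ by Lemma 2, and let $\tau,\tau'$ be the corresponding scalars of the two policies. By Lemma 1, the function $e=\tau\pi-\tau'\pi'$ satisfies
$$\|e\|_\infty\le B\delta+2L\eta\Delta.$$
Summing over actions at any state gives $|\tau-\tau'|\le A\|e\|_\infty$. Since $\tau(\pi-\pi')=e+(\tau'-\tau)\pi'$, we obtain
$$\tau_0\Delta\le A\|e\|_\infty\le AB\delta+2AL\eta\Delta\le AB\delta+\tau_0\Delta/4.$$
Therefore $\Delta\le2AB\delta/\tau_0$, and (12) proves (i).

**Part (ii).** Let $\delta$ be the total variation error of the empirical window distribution. Its mean is at most $\frac12\sqrt{(qA)^L/n}$. By bounded differences, it exceeds its mean by more than $\sqrt{\log(1/\xi)/(2n)}$ with probability at most $\xi$. For the stated $n$, we thus have $B\delta\le\varepsilon\tau_0/(8A)$ with probability at least $1-\xi$.

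On this event, every pair $(v,z)$ satisfies
$$\|\hat y^{v,z}-\tau^{v,z}_{\pi_{\rm b}}\pi_{\rm b}\|_\infty\le\zeta:=\eta+B\delta\le\frac{\varepsilon\tau_0}{4A},$$
so its scalar is estimated to within $A\zeta$. By Lemma 2, the selected pair has $|\hat\tau|\ge\tau_0/2$. At every state,
$$\|\hat y^{v,z}(s,\cdot)/\hat\tau-\pi_{\rm b}(s,\cdot)\|_1\le2A\zeta/|\hat\tau|\le\varepsilon.$$
Passing to a nearest probability vector at most doubles this distance. Hence $D^{\max}_{\rm TV}(\hat\pi,\pi_{\rm b})\le\varepsilon$.

Counting prefixes takes $O(nL)$ operations. Direct evaluation of (3), (4) and Step 3 takes $(2qA)^{O(L)}N^{O(1)}$ more, which is $(N/\varepsilon)^{O(1)}$ by (12). ∎

## D Proof of the Results in Section 4

### D.1 Proof of Proposition 2

We use the sign patterns from the proof of the Hobby–Rice theorem by Pinkus (1976). Let $K=(2q)^k$, and number the states $1,\dots,N$. Given $x\in\mathbb R^{K+1}$ with $\|x\|_1=1$, divide $[0,N]$ into consecutive intervals of lengths $N|x_i|$, and give interval $i$ the sign of $x_i$. Let $f_x(s)\in[-1,1]$ be the integral of this sign function over $[s-1,s]$. The map $x\mapsto f_x$ is continuous and odd, and $|f_x(s)|=1$ for all but at most $K$ states.

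Fix two actions, and let $\pi_x$ choose them with probabilities $(1\pm f_x(s))/2$. Only $K$ words of length $k$ can occur. Thus $x\mapsto p^k_{\pi_x}-p^k_{\pi_{-x}}$ is a continuous odd map into $\mathbb R^K$, and it has a zero by Lemma 6. At that zero, take $\pi^\pm=\pi_{\pm x}$. The law $\bar p^{\,k}_\pi$ is also continuous in $\pi$, so the same argument applies to it. ∎

### D.2 Proof of Proposition 3

Take the policies from Proposition 2, which use only two actions. Denote their word probabilities by $p^\pm$ and their cumulants by $c^\pm$. By (3), $c^+$ and $c^-$ agree on words of length at most $k$.

We bound the longer cumulants of either policy. Put $\varrho=2\sqrt{q/d}\le1/2$. For $w=\ell_1\cdots\ell_j$, let
$$x_w=N^{-1}d^{-(j-1)/2}\,\mathbf 1^\top X_{\ell_1}G_{\ell_1,o_2}X_{\ell_2}\cdots X_{\ell_j},$$
so that $c(w)=x_w\mathbf 1$. Cauchy–Schwarz over the $2q$ possible letters and Assumption 1(a) give
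$$\sum_\ell|x_\ell|\le\sqrt{2/m},\qquad \sum_\ell|x_{w\ell}|\le\sqrt{2q/d}\,|x_wG_{\ell_j}|\le\varrho|x_w|.$$
Hence the cumulants of length $j$ have $\ell_1$ norm at most $\sqrt2\varrho^{j-1}$.

View $p^\pm$ and $c^\pm$ as formal series in noncommuting letters, with constant terms $1$ and $0$ respectively. Equation (3) says that $c^\pm=1-(p^\pm)^{-1}$. Consequently,
$$p^+-p^-=p^+(c^+-c^-)p^-.$$
Every homogeneous part of $p^\pm$ has $\ell_1$ norm one. Comparing the terms of degree $T$ gives
$$D_{\rm TV}(p^T_{\pi^+},p^T_{\pi^-})\le\frac T2\sum_{j>k}2\sqrt2\,\varrho^{j-1}\le3T\varrho^k.$$
Total variation is subadditive over independent trajectories, which proves the claim. ∎

### D.3 Proof of Theorem 2

Work on the event of Proposition 1. Theorem 1 gives both upper bounds, with $\varepsilon=1/10$, $\xi=1/3$ and $T=L$ for the bound on $n^\star$.

Under (2), $k=\lfloor\log(N/2)/\log(2q)\rfloor$ is at least $\max\{1,\log N/(4\log q)\}$. Proposition 2 gives $L^\star>k$.

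The two policies of Proposition 3 are at distance at least $1/2$ in total variation averaged over states. An estimator with error at most $1/10$ and success probability at least $2/3$ under both therefore distinguishes them. This requires the two data distributions to be at total variation distance at least $1/3$. Since $d/(4q)\ge d^{1/4}$ under (2), Proposition 3 yields
$$nT\ge\frac19\Big(\frac d{4q}\Big)^{k/2}\ge\frac19N^{\log d/(32\log q)}.\qquad∎$$
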